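# Partial Transfer Learning Under High-Dimensional Confounding: Exact Minimax Risk and the Threshold for Oracle Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract** In Partial Transfer Learning (PTL), a target regression has its own causal coefficient and borrows a high-dimensional nuisance coefficient from source samples. Qu showed that PTL can match an oracle that knows the nuisance. That result assumes root-$n$ consistent nuisance estimates, which do not exist uniformly when the dimension grows. For Gaussian data with unknown covariances, we remove this assumption. We give a condition on the source sample sizes that is necessary and sufficient for the oracle limit. When the dimension is superpolynomial in the sparsity, we also find the minimax mean squared error, including its constant, in a regime that extends beyond the point where root-$n$ estimation fails. For homogeneous sources, the formula allows any ratio of source to target sample size.

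**Keywords** Partial Transfer Learning; Exact Minimax Risk; Oracle Efficiency; Causal Inference

## 1 Introduction

A small study can often borrow the effects of its confounders from larger studies, even when the treatment effect differs between them. Qu (n.d.) formalizes this as Partial Transfer Learning. The target has $n_0$ observations, a causal coefficient $\rho^{(0)}$ and $q$ confounders. Source $k$ has $n_k$ observations and shares one block of the confounder coefficients. The main result there, in its general form (Corollaries 1 and 2), is the oracle limit
$$\sqrt{n_0}\,(\hat\rho-\rho^{(0)})\xrightarrow{d}N(0,\sigma^2Q^{-1}),\tag{1}$$
where $Q$ is the second moment matrix of the target treatment. This variance improves on that of Double/Debiased Machine Learning (Chernozhukov *et al.*, 2018) applied to the target alone.

The proof of (1) uses $n_0=o(n_k)$ and a nuisance error of order $n_k^{-1/2}$. That error is not uniformly attainable over sparse vectors as $q\to\infty$ (Raskutti *et al.*, 2011). Suppose source $k$ has at most $s_k$ nonzero shared coefficients and $t_k$ nonzero unshared ones. With the usual sparse estimation rate, the same proof requires $n_k\gg n_0(s_k+t_k)\log q$.

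Other work on transfer learning addresses related questions. Li *et al.* (2022) and He *et al.* (2024) study rates for the whole coefficient vector. Tian and Feng (2023) and Zhang *et al.* (2026) give sufficient conditions for asymptotic normality of debiased coordinates. Meng and Li (2026) bound the order of the length of honest intervals when sources are biased.

For a single sample with sparsity $s$, Cai and Guo (2017) identify the order $n^{-1/2}+s\log q/n$ for one coefficient, and Xie and Huang (2026) study general linear functionals up to logarithmic factors. Su and Candès (2016) and Guo *et al.* (2024) obtain sharp constants for the whole vector under isotropic designs. These results give neither the source size needed for (1) nor the exact risk when (1) fails.

This paper makes three contributions. First, when the sparsities are polynomially below the square roots of the block sizes, (1) is uniformly attainable **if and only if**, for every source,
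$$n_k\ \gg\ n_0+(s_k\log q)\min\{s_k\log q,\ n_0\}+\sqrt{n_0}\;t_k\log q.\tag{2}$$
For example, if $s_k\log q=t_k\log q=\sqrt{n_0}$, the requirement falls from $n_k\gg n_0^{3/2}$ to $n_k\gg n_0$.

Second, suppose that $q$ is superpolynomial in $s_k$, that $s_k\log q=o(n_0)$, and that $n_k$ dominates the first and last terms in (2). Then the minimax mean squared error for $a^\top\rho^{(0)}$ is
$$(1+o(1))\,\frac{\sigma^2a^\top Q^{-1}a}{n_0}\Bigg[1+\Bigg(\sum_{k=1}^K s_k\log q\,\sqrt{\frac{\kappa_k}{n_k}}\Bigg)^2\Bigg],$$
where $\kappa_k$ is an explicit measure of covariate shift.

Third, for homogeneous sources with vanishing shift, we obtain the exact risk without assuming $n_0=o(n_k)$. None of the upper bounds requires a sparse treatment equation or a sparse precision matrix.

Several ingredients come from earlier work. Choosing weights to minimize variance plus squared worst-case bias follows Donoho (1994) and Armstrong and Kolesár (2018). Combining pairwise linear estimators over a union of convex sets follows Cai and Low (2004) and Juditsky and Nemirovski (2020). Analysing optimized weights through a population-based feasible choice follows Javanmard and Montanari (2014). Splitting a support into components of a thresholded Gram graph is an idea of Jin *et al.* (2014). The lower bounds combine covariance perturbations of the kind used by Ren *et al.* (2015) and Cai and Guo (2017) with sparse mixture bounds (Ingster, 1997; Donoho and Jin, 2004).

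The main steps added here are a sharp width bound for correlated designs (Lemma 2) and perturbations that match it while preserving the sharing constraints exactly.

## 2 Notation and Organization

Data matrices are bold. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|x\|_G^2=x^\top Gx$. Index sets as subscripts select coordinates, columns or submatrices. Limits are taken as $n_0\to\infty$, and $a_n\gg b_n$ means $b_n=o(a_n)$.

We write $x_n=O_*(a_n)$ if $\limsup_n\sup_P\mathbb E_P|x_n/a_n|^r<\infty$ for every fixed $r\ge1$, where $P$ ranges over the model class. We write $x_n=o_*(a_n)$ if these limits are zero. By Hölder's inequality, these symbols obey the usual product rules.

Section 3 gives the model and Section 4 the estimator. Sections 5 and 6 treat homogeneous and heterogeneous sources. Section 7 discusses limitations. The conditions and proofs are in the appendix.

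## 3 Underlying Model

For the target $k=0$ and the sources $k=1,\dots,K$, let
$$Y^{(k)}=\mathbf D^{(k)}\rho^{(k)}+\mathbf X^{(k)}\beta^{(k)}+V^{(k)},\qquad \mathbf D^{(k)}=\mathbf X^{(k)}\gamma^{(k)}+\mathbf U^{(k)},\tag{3}$$
with $\rho^{(k)}\in\mathbb R^p$ and $\beta^{(k)}\in\mathbb R^q$. The $n_k$ rows of $\mathbf Z^{(k)}=(\mathbf D^{(k)},\mathbf X^{(k)})$ are i.i.d. $N(0,\Gamma_k)$. Each $\Gamma_k$ is unknown and has eigenvalues in $[1/M,M]$. The noise is $V^{(k)}\sim N(0,\sigma^2I)$, and all designs and noise vectors are independent. The second equation in (3) is the population regression of treatment on confounders.

Write $Q=\operatorname{Cov}(D^{(0)})$, $\Sigma_k=\operatorname{Cov}(X^{(k)})$, $N=\sum_{k=0}^Kn_k$ and $n_{\min}=\min_{k\ge0}n_k$. The estimand is $\psi=a^\top\rho^{(0)}$ for a fixed unit vector $a$.

The **homogeneous class** $\mathcal P_{\rm hom}$ requires
$$\beta^{(0)}=\dots=\beta^{(K)},\qquad \|\beta^{(0)}\|_0\le s,\qquad \max_k\|\Sigma_k-\Sigma_0\|\le\delta.$$

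The **heterogeneous class** $\mathcal P_{\rm het}$ uses a known partition $\mathcal J_1,\dots,\mathcal J_K$ of $\{1,\dots,q\}$. For $k\ge1$ it requires
$$\beta^{(k)}_{\mathcal J_k}=\beta^{(0)}_{\mathcal J_k},\qquad \|\beta^{(k)}_{\mathcal J_k}\|_0\le s_k,\qquad \|\beta^{(k)}_{-\mathcal J_k}\|_0\le t_k.$$
It imposes no relation among the $\Gamma_k$. Here $s,s_k\ge1$ and $t_k\ge0$. Put
$$L=s\log q,\qquad L_k=s_k\log q,\qquad L_k'=t_k\log q,\qquad H_k=L_k+L_k'.$$

## 4 Max–Min Estimation

In either class, stacking the samples and listing each shared coefficient once gives
$$Y=\mathbf Z\theta+V,\qquad \psi=\ell^\top\theta.$$
The support of $\theta$ lies in a member of a known family $\mathcal S$. Each member consists of all treatment coordinates and a set of confounder coordinates that obeys the sparsity bounds.

Let $\mathcal T=\{S\cup S':S,S'\in\mathcal S\}$. Call a family of weight vectors $w=(w_T)_{T\in\mathcal T}$ *balanced* if $\mathbf Z_T^\top w_T=\ell_T$ for all $T$. With $\varepsilon$ an independent standard Gaussian vector, define
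$$\Lambda(w)=\max_T\|w_T\|,\qquad W(w)=\max_{S\in\mathcal S}\ \mathbb E_\varepsilon\max_{S'\in\mathcal S}w_{S\cup S'}^\top\varepsilon.$$

**Meta-Algorithm-1 (Max–Min Partial Transfer Learning)**

1) *Find a balanced family $\hat w$ minimizing $\lambda\Lambda(w)^2+W(w)^2$. Take $\lambda=1$ unless stated otherwise, and break ties by least Euclidean norm.*

2) *Return $\hat\psi=\max_{S\in\mathcal S}\min_{S'\in\mathcal S}\hat w_{S\cup S'}^\top Y$.*

The first step is a coercive convex problem that uses only the design. Under our conditions it is almost surely feasible for large $n_0$, as the proofs show.

**Proposition (Finite-sample bound)**

Fix the design and a balanced family $w$, and form $\hat\psi$ from $w$ as in step 2. Then $\hat\psi$ is $\Lambda(w)$-Lipschitz in $Y$, its absolute bias is at most $\sigma W(w)$, and
$$\mathbb E[(\hat\psi-\psi)^2\mid\mathbf Z]\le\sigma^2\{\Lambda(w)^2+W(w)^2\}.\tag{4}$$
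If $S\in\mathcal S$ contains the support of $\theta$, then also
$$\mathbb E\big[|\hat\psi-\psi-w_S^\top V|\ \big|\ \mathbf Z\big]\le2\sigma W(w).\tag{5}$$

## 5 PTL on Homogeneous Sources

### 5.1. Vanishing Covariate Shift

Here $\theta=(\rho^{(0)},\dots,\rho^{(K)},\beta^{(0)})$. Define
$$\nu=\ell^\top(\mathbb E\,\mathbf Z^\top\mathbf Z)^{-1}\ell,\qquad R_{\rm hom}=\sigma^2\nu\Big(1+\frac{L^2}{N}\Big).$$
Thus $\sigma^2\nu$ is the Cramér–Rao bound of the stacked model. For example, if $p=K=1$, $\Sigma_1=\Sigma_0$ and $\gamma^{(1)}=0$, then
$$\nu^{-1}=n_0\Big\{\operatorname{Var}(U^{(0)})+\frac{n_1}{N}\,\gamma^{(0)\top}\Sigma_0\gamma^{(0)}\Big\}.$$

The lower bound is local in the design. A *reference design* $(\Gamma_k^*)$ has eigenvalues in $[1/M',M']$ for a fixed $M'<M$, has $\Sigma_k=I$, and has $o(s)$ nonzero rows in each $\gamma^{(k)}$. Let $\mathcal N$ consist of the members of the class with $\max_k\|\Gamma_k-\Gamma_k^*\|\le\delta$.

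### 5.2. Remarks

(R1): The exact result assumes $s\log q=o(n_{\min})$ and $\log s=o(\log q)$. The latter follows from the former whenever $q$ is superpolynomial in $n_0$. The ratios $n_k/n_0$ and $L^2/N$ are unrestricted.

(R2): The constant has a simple interpretation. A confounder can hide among $q$ candidates if its standardized associations with outcome and treatment satisfy $z_1^2+z_2^2<2\log q$. The bias it causes is proportional to $z_1z_2$, whose supremum on that disc is $\log q$.

### 5.3. Theorems

**Theorem 1 (Exact risk on homogeneous sources)**

Under conditions *(C1)*, *(C2)* and *(C4)* in Appendix A.1, Meta-Algorithm-1 satisfies
$$\limsup\ \sup_{P\in\mathcal P_{\rm hom}}\frac{\mathbb E_P(\hat\psi-\psi)^2}{R_{\rm hom}(P)}\le1.\tag{6}$$
For every reference design,
$$\liminf\ \inf_{\tilde\psi}\ \sup_{P\in\mathcal N}\frac{\mathbb E_P(\tilde\psi-\psi)^2}{R_{\rm hom}(P)}\ge1,\tag{7}$$
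where the infimum is over all estimators. If *(C5)* replaces *(C4)*, both bounds hold with positive finite constants in place of 1.

The case $K=0$ is allowed and supplies the benchmark without transfer. Write $\widetilde Q=\operatorname{Cov}(U^{(0)})$.

**Corollary (Efficiency gain from transfer)**

Under *(C1)*, *(C2)* and *(C4)*, the ratio of the local minimax risks with and without the sources, at a reference design, is
$$(1+o(1))\,\frac{n_0\nu}{a^\top\widetilde Q^{-1}a}\cdot\frac{1+L^2/N}{1+L^2/n_0}.$$
Both fractions are at most one.

The first fraction extends the variance gain in Corollary 3 of Qu (n.d.) to arbitrary sample-size ratios. The second is a further gain in bias, and it remains even when the reference design has $\gamma^{(0)}=0$.

## 6 PTL on Heterogeneous Sources

### 6.1. Covariate Shift

Now $\theta=(\rho^{(0)},\theta_1,\dots,\theta_K)$, where $\theta_k=(\rho^{(k)},\beta^{(k)})$. Let $\mathcal S_k$ be the family of allowed supports of $\theta_k$, and let $\mathcal T_k$ be the family of their pairwise unions. Define
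$$C_k=\operatorname{Cov}\big(X^{(k)}_{\mathcal J_k}\mid D^{(k)},X^{(k)}_{-\mathcal J_k}\big),\qquad \kappa_k=\lambda_{\max}\Big(C_k^{-1}\operatorname{Cov}\big(X^{(0)}_{\mathcal J_k}\mid D^{(0)}\big)\Big),$$
and
$$\nu_0=\frac{a^\top Q^{-1}a}{n_0},\qquad R_{\rm het}=\sigma^2\nu_0\Bigg[1+\Bigg(\sum_{k=1}^KL_k\sqrt{\frac{\kappa_k}{n_k}}\Bigg)^2\Bigg].$$

A reference design again has eigenvalues in $[1/M',M']$. It has $\Sigma_0=I$, and $\Sigma_k=\kappa_k^{-1}I$ and $\gamma^{(k)}=0$ for $k\ge1$. At most half of the rows of $\gamma^{(0)}$ in each block are nonzero. The neighbourhood $\mathcal N$ is defined as before.

### 6.2. Large Blocks

Call block $k$ *large* if $L_k>n_0$. Such blocks are estimated from their sources first.

**Meta-Algorithm-2 (Partial Transfer Learning with Large Blocks)**

1) *For each large block, take a $1/2$-net, of size at most $5^{2s_k}$, of the unit sphere on each subset of $\mathcal J_k$ with at most $2s_k$ elements. Let $\mathcal U_k$ be the union of these nets.*

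2) *For each $u\in\mathcal U_k$, apply Meta-Algorithm-1 to source $k$ alone, with $\lambda=L_k$, to get an estimate $\hat\psi_u$ of $u^\top\beta^{(k)}_{\mathcal J_k}$.*

3) *Choose an $s_k$-sparse $\tilde\beta_k$ minimizing $\max_{u\in\mathcal U_k}|\hat\psi_u-u^\top\tilde\beta_k|$. Subtract $\mathbf X^{(0)}_{\mathcal J_k}\tilde\beta_k$ from $Y^{(0)}$, and remove source $k$ and $\theta_k$ from the model.*

4) *Apply Meta-Algorithm-1 to each coordinate of $\rho^{(0)}$ in the remaining model.*

### 6.3. Remarks

(R3): Neither algorithm uses $\sigma$, $M$ or any population covariance.

(R4): Taking $K=1$ and $t_1=0$ covers one homogeneous source under arbitrary covariate shift.

(R5): Theorem 2 assumes $L_k=o(n_0)$ and $n_k\gg n_0+\sqrt{n_0}L_k'$, and leaves $L_k^2/n_k$ free. Theorem 3 makes no prior assumption relating sparsity to sample size. In particular, it allows $s_k>n_0$.

### 6.4. Theorems

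**Theorem 2 (Exact risk on heterogeneous sources with shift)**

Under *(C1)*, *(C3)* and *(C4)*, statements (6) and (7) hold with $\mathcal P_{\rm het}$ and $R_{\rm het}$ in place of $\mathcal P_{\rm hom}$ and $R_{\rm hom}$. If *(C5)* replaces *(C4)*, they hold with positive finite constants in place of 1.

**Theorem 3 (Threshold for oracle efficiency)**

Assume *(C1)*.

(i) If (2) holds for every $k\ge1$, Meta-Algorithm-2 satisfies, uniformly over $\mathcal P_{\rm het}$,
$$\hat\rho-\rho^{(0)}=(\mathbf D^{(0)\top}\mathbf D^{(0)})^{-1}\mathbf D^{(0)\top}V^{(0)}+o_p(n_0^{-1/2}).\tag{8}$$
Consequently, along every sequence in $\mathcal P_{\rm het}$,
$$\sqrt{n_0}\,\sigma^{-1}Q^{1/2}(\hat\rho-\rho^{(0)})\xrightarrow{d}N(0,I_p).\tag{9}$$

(ii) If *(C5)* holds and (2) fails for some $k$, no estimator satisfies (9) along every sequence in $\mathcal P_{\rm het}$.

## 7 Discussion

The three terms of (2) have separate causes. The first is sampling noise in the source. The second comes from shared confounders whose effect on the outcome is too weak for the source to detect, and whose association with treatment is too weak for the target to detect. The third comes from unshared confounders that bias the source's information about a shared coefficient.

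The results assume centred Gaussian data with a common noise variance, which is stronger than the moment conditions of Qu (n.d.). In return, they assume no convergence rate for any preliminary estimator and hold uniformly. The blocks and sparsity bounds are known. The algorithms enumerate supports, so we make no claim of polynomial running time. We do not determine the exact constant when $q$ is polynomial in the sparsity, or for heterogeneous sources outside *(C3)*.

## REFERENCE

[1] Armstrong, T. B., and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica*, 86, 655–683.

[2] Cai, T. T., and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *The Annals of Statistics*, 45, 615–646.

[3] Cai, T. T., and M. G. Low (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *The Annals of Statistics*, 32, 552–576.

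[4] Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21, C1–C68.

[5] Davidson, K. R., and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, I, 317–366.

[6] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics*, 22, 238–270.

[7] Donoho, D. L., and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *The Annals of Statistics*, 32, 962–994.

[8] Guo, Y., S. Ghosh, H. Weng, and A. Maleki (2024). A note on the minimax risk of sparse linear regression. *arXiv:2405.05344*.

[9] Halko, N., P.-G. Martinsson, and J. A. Tropp (2011). Finding structure with randomness. *SIAM Review*, 53, 217–288.

[10] He, Z., Y. Sun, J. Liu, and R. Li (2024). AdaTrans: Feature-wise and sample-wise adaptive transfer learning for high-dimensional regression. *arXiv:2403.13565*.

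[11] Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6, 47–69.

[12] Javanmard, A., and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15, 2869–2909.

[13] Jin, J., C.-H. Zhang, and Q. Zhang (2014). Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research*, 15, 2723–2772.

[14] Juditsky, A., and A. Nemirovski (2020). Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Information and Inference*, 9, 423–453.

[15] Li, S., T. T. Cai, and H. Li (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society: Series B*, 84, 149–173.

[16] Meng, X., and Y. Li (2026). Fundamental limits of honest inference with heterogeneous transfer sources. *arXiv:2611.14684*.

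[17] Qu, X. (n.d.). Partial transfer learning under high-dimensional confounding: Estimation, prediction, and efficiency. Manuscript, Xiamen University.

[18] Raskutti, G., M. J. Wainwright, and B. Yu (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57, 6976–6994.

[19] Ren, Z., T. Sun, C.-H. Zhang, and H. H. Zhou (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics*, 43, 991–1026.

[20] Su, W., and E. Candès (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *The Annals of Statistics*, 44, 1038–1068.

[21] Tian, Y., and Y. Feng (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*, 118, 2684–2697.

[22] von Bahr, B., and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *The Annals of Mathematical Statistics*, 36, 299–303.

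[23] Xie, J., and D. Huang (2026). Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. *arXiv:2605.21360*.

[24] Zhang, H., H. Ye, and H. Li (2026). Bias-aware external-model-assisted inference in high-dimensional regression. *arXiv:2606.15602*.

# APPENDIX

## A Large Sample Properties for Homogeneous Sources

### A.1. Conditions

*(C1)*: The model of Section 3 holds, with $p$, $K$, $\sigma>0$ and $M>1$ fixed, and $n_0,q\to\infty$.

*(C2)*: $L=o(n_{\min})$, and $\sqrt{L/n_{\min}}\ll\delta\ll1$.

*(C3)*: For every $k\ge1$, $L_k=o(n_0)$, $n_k\gg n_0+\sqrt{n_0}L_k'$, and $\sqrt{L_k/n_0}\ll\delta\ll1$. Here $\delta$ serves only to define $\mathcal N$.

*(C4)*: In the homogeneous case, $\log s=o(\log q)$. In the heterogeneous case, $\log s_k=o(\log q)$ and $\log|\mathcal J_k|/\log q\to1$ for every $k$.

*(C5)*: There is a fixed $c_0>0$ such that $s^2\le q^{1-c_0}$ in the homogeneous case. In the heterogeneous case, $s_k^2\le q^{-c_0}|\mathcal J_k|$ and $t_k^2\le q^{-c_0}(q-|\mathcal J_k|)$ for every $k$.

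By scaling the responses, we take $\sigma=1$ in all proofs.

### A.2. Lemmas

*Proof of the Proposition.* Let $S$ contain the support of $\theta$. Balance gives $w_T^\top Y=\psi+w_T^\top V$ whenever $T\supseteq S$. Choosing $S$ in the outer maximum, and then in the inner minimum, gives the two inequalities
$$\min_{S'}w_{S\cup S'}^\top V\ \le\ \hat\psi-\psi\ \le\ \max_{S'}w_{S\cup S'}^\top V.$$
Taking expectations bounds the bias by $W(w)$. The same interval contains $w_S^\top V$ and has expected length at most $2W(w)$, which proves (5).

Maxima and minima preserve a common Lipschitz constant. The Gaussian Poincaré inequality therefore bounds the variance by $\Lambda(w)^2$, which proves (4). □

The functional $W$ is a seminorm, and it vanishes on families that do not depend on $T$. We use the standard bound
$$\mathbb E_\varepsilon\max_{i\le m}x_i^\top\varepsilon\le\sqrt{2\log m}\,\max_i\|x_i\|.\tag{10}$$
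We also use the Sudakov–Fernique inequality in the following form:
$$\|w_T-w_{T'}\|\le c\,\|u_T-u_{T'}\|\ \text{ for all }T,T'\quad\Longrightarrow\quad W(w)\le c\,W(u).\tag{11}$$
A set of size at most $q$ has at most $(q+1)^s\le e^{L+1}$ subsets of size at most $s$.

**Lemma 1 (Gram matrices)**

Let $\mathbf A$ have $n$ i.i.d. $N(0,\Gamma)$ rows, with $\Gamma$ positive definite. Fix at most $e^H$ subspaces, each of dimension at most $H$, where $1\le H=o(n)$. With suprema over nonzero vectors in a common subspace,
$$\sup\frac{|x^\top(\mathbf A^\top\mathbf A/n-\Gamma)y|}{\|x\|_\Gamma\|y\|_\Gamma}=O_*\big(\sqrt{H/n}\big),\qquad \sup\frac{n\|x\|_\Gamma^2}{\|\mathbf Ax\|^2}=O_*(1).$$

*Proof.* On each subspace, whitening gives an $n\times d$ standard Gaussian matrix. Its singular values lie within $\sqrt d+z$ of $\sqrt n$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). A union bound and integration of the tail give the first claim.

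Its least singular value is below $(n-d+1)/(ez\sqrt n)$ with probability at most $z^{-(n-d+1)}$ (Halko *et al.*, 2011, Proposition A.3; append a column if $d=1$). For large $n$ and $z\ge1$, the second supremum thus exceeds $(2ez)^2$ with probability at most $e^Hz^{-n/2}$. Integration over $z\ge2$ gives the second claim. □

**Lemma 2 (Sharp width)**

Let $G$ have eigenvalues in $[1/M,M]$ and be indexed by a disjoint union $\mathcal I\cup\mathcal J$, with $|\mathcal I|=O(1)$ and $|\mathcal J|\le q$. Let $\mathcal S$ consist of the sets formed by $\mathcal I$ and at most $s$ elements of $\mathcal J$. Let $g$ be centred Gaussian, with $g_{\mathcal I}=0$ and $\operatorname{Cov}(g_{\mathcal J})\preceq G_{\mathcal J\mathcal J}$.

For any set $T$, let $x_T=G_{TT}^{-1}g_T$, padded with zeros, and put $u_T=G^{1/2}x_T$. Then, uniformly in $G$ and the law of $g$,
$$\max_{T\in\mathcal T}\|g_T\|+\Lambda(u)=O_*(\sqrt L),\qquad W(u)=O_*(L).$$
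If $\log s=o(\log q)$, then $W(u)\le(1+o_*(1))L$.

*Proof.* We have $\|g\|_\infty=O_*(\sqrt{\log q})$. If $T$ has at most $2s$ elements of $\mathcal J$, then
$$\|u_T\|\le\sqrt M\|g_T\|\le\sqrt{2Ms}\,\|g\|_\infty.\tag{12}$$
Together with (10), this proves the first two claims.

For the last claim, put $\eta=1/\log q$. Join distinct indices $i,j$ when $|G_{ij}|>\eta/s$. Each row of $G$ has norm at most $M$, so this graph has degree at most $d=M^2s^2/\eta^2$.

Fix $S$. For $T=S\cup S'$, let $A$ be the union of those components of the graph induced on $T$ that meet $S$. Put $B=T\setminus A$, so that $B\subseteq\mathcal J$ and $|B|\le s$.

The set $A$ is obtained from $S$ by adding at most $s$ vertices, each adjacent to one already present. Hence the number of possible sets $A$ is at most
$$\{1+(2s+|\mathcal I|)d\}^s=e^{o(L)}.$$
Every entry of $G_{AB}$ is at most $\eta/s$ in absolute value, so $\|G_{AB}\|=O(\eta)$. It follows that
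$$\|G_{TT}^{-1}-\operatorname{diag}(G_{AA}^{-1},G_{BB}^{-1})\|=O(\eta),\qquad \|u_T-u_A-u_B\|\le O(\eta)\sqrt s\,\|g\|_\infty.$$
Apply (10) to these remainders, and apply (10) and (12) to the vectors $u_A$. The resulting bounds do not depend on $S$, so
$$W(u)\le o(\sqrt L)\,\sqrt s\,\|g\|_\infty+\mathbb E_\varepsilon\max_{B\subseteq\mathcal J,\,|B|\le s}u_B^\top\varepsilon.$$

The first term is $o_*(L)$. By Jensen's inequality, the second is at most $(1-\eta)^{-1/2}\log\Xi$, where
$$\Xi=\sum_{B\subseteq\mathcal J,\,|B|\le s}\exp\{(1-\eta)\|u_B\|^2/2\}.$$
Now $\|u_B\|=\|G_{BB}^{-1/2}g_B\|$, and the latter Gaussian vector has covariance at most the identity. Thus $\mathbb E\Xi\le e^{L+1}\eta^{-s/2}$. Markov's inequality gives
$$\mathbb P\{\log\Xi>L+1+(s/2)\log\log q+z\}\le e^{-z}.$$
Therefore $\log\Xi\le(1+o_*(1))L$. □

### A.3. Upper Bound in Theorem 1

*Proof.* By (4) and the definition of $\hat w$, it suffices to exhibit one good balanced family. That family may depend on the true covariances.

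Divide the treatment columns of sample $k$ by $\sqrt{n_k}$, the confounder columns by $\sqrt N$, and $\ell$ by $\sqrt{n_0}$. This changes neither balance nor $\nu$. Let $G_k$ be the covariance of a row of the rescaled stacked design from sample $k$. Then $\|G_k\|\le M/n_k$, and $G=\sum_kn_kG_k$ has eigenvalues in $[1/M,M]$. Let $\mathcal I$ index the treatments and $\mathcal J$ the confounders, so that $G_{\mathcal J\mathcal J}=\sum_kn_k\Sigma_k/N$.

Put $b=G^{-1}\ell$ and $w^\circ=\mathbf Zb$. The part of $w^\circ$ in sample $k$ has squared norm $d_k=(b^\top G_kb)\chi_k$, where $\chi_k\sim\chi^2_{n_k}$. Hence
$$\|w^\circ\|^2=(1+o_*(1))\nu.$$
Given $w^\circ$, the vector $\mathbf Z^\top w^\circ-\ell$ is Gaussian. Its mean is $\sum_k(\chi_k-n_k)G_kb$, and its covariance is at most $\sum_kd_kG_k$. A sample with $b^\top G_kb=0$ contributes zero to both.

Since $\|b\|^2\le M\nu$, the mean has norm $O_*(\sqrt{\nu/n_{\min}})$. The centred coordinates in $\mathcal I$ obey the same bound. Since $\|\Sigma_k-G_{\mathcal J\mathcal J}\|\le2\delta$, the covariance on $\mathcal J$ is at most $vG_{\mathcal J\mathcal J}$, where
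$$v=(1+2M\delta)\|w^\circ\|^2/N.$$
We can therefore write
$$\mathbf Z^\top w^\circ-\ell=\sqrt v\,g+g',\qquad \|g'\|=O_*\big(\sqrt{\nu/n_{\min}}\big),$$
where $g$ satisfies the assumptions of Lemma 2 conditionally on $w^\circ$.

Define the balanced family
$$w_T=w^\circ-\mathbf Z_T(\mathbf Z_T^\top\mathbf Z_T)^{-1}(\sqrt v\,g+g')_T.$$
Apply Lemma 1 to each sample and sum the quadratic forms. Uniformly over sets $T$ with at most $4s$ confounders,
$$\|\mathbf Z_T^\top\mathbf Z_T-G_{TT}\|=o_*(1),\qquad \|(\mathbf Z_T^\top\mathbf Z_T)^{-1}\|=O_*(1).\tag{13}$$
With $x_T$ as in Lemma 2, it follows that
$$w_T=w^\circ-\sqrt v\,\mathbf Zx_T+r_T,\qquad \Lambda(r)=o_*\big(\sqrt{\nu L/N}\big)+O_*\big(\sqrt{\nu/n_{\min}}\big).$$

Because $L=o(n_{\min})$, we have $\Lambda(w)\le(1+o_*(1))\sqrt\nu$. The constant family $w^\circ$ has zero width. For the middle term use (11), (13) and Lemma 2, and for $r$ use (10). This gives
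$$W(w)\le(1+o_*(1))L\sqrt{\nu/N}+o_*(\sqrt\nu).$$
Squaring and taking expectations proves (6). Without *(C4)*, Lemma 2 gives $O_*(1)$ in place of $1+o_*(1)$ in the last display. □

## B Large Sample Properties for Heterogeneous Sources

**Lemma 3 (Source weights)**

Suppose $H_k=o(n_k)$, and abbreviate $\mathbf A=\mathbf Z^{(k)}$. For $T\in\mathcal T_k$ and $y\in\mathbb R^{p+q}$, define
$$\pi_T(y)=\frac{\mathbf A\Gamma_k^{-1}y}{n_k}+r_T(y),\qquad r_T(y)=\mathbf A_T(\mathbf A_T^\top\mathbf A_T)^{-1}\Big(y-\frac{\mathbf A^\top\mathbf A}{n_k}\Gamma_k^{-1}y\Big)_T.$$
Then $\mathbf A_T^\top\pi_T(y)=y_T$. For any collection of $e^{O(H_k)}$ nonzero vectors $y$ that is independent of $\mathbf A$,
$$\max_{T,y}\frac{\|\pi_T(y)\|}{\|y\|}=O_*(n_k^{-1/2}),\qquad \max_{T,y}\frac{\|r_T(y)\|}{\|y\|}=O_*\big(\sqrt{H_k}/n_k\big).$$

*Proof.* The identity is immediate. Apply Lemma 1 to the subspaces $\mathbb R^T+\operatorname{span}(\Gamma_k^{-1}y)$. The restricted vector in the definition of $r_T(y)$ has norm $O_*(\sqrt{H_k/n_k})\|y\|$, and the matrix multiplying it has norm $O_*(n_k^{-1/2})$. The same lemma bounds the first term of $\pi_T(y)$. □

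*Proof of the upper bound in Theorem 2.* Use the target weights
$$w^\circ=\mathbf D^{(0)}(\mathbf D^{(0)\top}\mathbf D^{(0)})^{-1}a.$$
Lemma 1 gives $\|w^\circ\|^2=(1+o_*(1))\nu_0$. Regressing $X^{(0)}$ on $D^{(0)}$ gives
$$\mathbf X^{(0)\top}w^\circ=\xi+\|w^\circ\|\zeta,\qquad \xi=\operatorname{Cov}(X^{(0)},D^{(0)})Q^{-1}a.$$
Here $\|\xi\|\le M^2$, and $\zeta\sim N(0,\operatorname{Cov}(X^{(0)}\mid D^{(0)}))$ is independent of $\mathbf D^{(0)}$.

Fix $k$. Apply Lemma 2 with $\mathcal I=\emptyset$, $\mathcal J=\mathcal J_k$, $s=s_k$, $G=C_k$ and $g=\zeta_{\mathcal J_k}/\sqrt{\kappa_k}$. For $T\in\mathcal T_k$, put
$$y(T)=\xi_{\mathcal J_k}+\sqrt{\kappa_k}\,\|w^\circ\|\,C_kx_{T\cap\mathcal J_k},$$
padded with zeros to $\mathbb R^{p+q}$. This vector agrees with $\mathbf X^{(0)\top}w^\circ$ on $T\cap\mathcal J_k$ and vanishes outside $\mathcal J_k$. It depends only on the target design. If $L_k=O(n_0)$, then $\max_T\|y(T)\|=O_*(1)$.

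For a stacked set $T$ with source parts $T_1,\dots,T_K$, define
$$w_T=\big(w^\circ,\,-\pi_{T_1}(y(T_1)),\,\dots,\,-\pi_{T_K}(y(T_K))\big).$$
This family is balanced. Indeed, $\mathbf D^{(0)\top}w^\circ=a$, the target and source contributions cancel on shared coordinates, and all other source contributions vanish. By Lemma 3,
$$\Lambda(w)^2\le(1+o_*(1))\nu_0+\sum_kO_*(1/n_k).\tag{14}$$

Let $\bar{\mathbf X}_k=\mathbf Z^{(k)}(\Gamma_k^{-1})_{\cdot\mathcal J_k}C_k$. Since $C_k^{-1}=(\Gamma_k^{-1})_{\mathcal J_k\mathcal J_k}$, its rows are i.i.d. $N(0,C_k)$. Up to a vector that does not depend on $T$, the weight $\pi_T(y(T))$ equals
$$\frac{\sqrt{\kappa_k}\,\|w^\circ\|}{n_k}\,\bar{\mathbf X}_kx_{T\cap\mathcal J_k}+r_T(y(T)).$$
By Lemma 1, $\|\bar{\mathbf X}_kx\|\le(1+o_*(1))\sqrt{n_k}\|x\|_{C_k}$ uniformly over $4s_k$-sparse $x$. Thus (11) and Lemma 2 bound the width of the first term. For the second, use Lemma 3, (10) and $\log|\mathcal S_k|\le H_k+2$. Summing over sources,
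$$W(w)\le\sum_k\Big\{(1+o_*(1))L_k\sqrt{\kappa_k\nu_0/n_k}+O_*(H_k/n_k)\Big\}.\tag{15}$$
Without *(C4)*, (15) holds with $O_*(1)$ in place of $1+o_*(1)$.

We have $\kappa_k\asymp1$ and $\nu_0\asymp1/n_0$. Under *(C3)*, therefore,
$$1/n_k=o(\nu_0),\qquad L_k/n_k=o\big(L_k\sqrt{\nu_0/n_k}\big),\qquad L_k'/n_k=o(\sqrt{\nu_0}).$$
Substituting (14) and (15) into (4) completes the proof. □

*Proof of Theorem 3(i).* By passing to subsequences, assume that the set of large blocks is fixed. Since $\sqrt{n_0}L_k\le n_0+L_k\min(L_k,n_0)$, condition (2) implies $H_k/n_k=o(n_0^{-1/2})$ for all $k$.

For a large block, $\log|\mathcal U_k|=O(L_k)$. By Lemma 3 and (10), the balanced families $(\pi_T(u))_T$ satisfy
$$\max_{u\in\mathcal U_k}\{L_k\Lambda^2+W^2\}=O_*(L_k/n_k+H_k^2/n_k^2)=o_*(1/n_0).$$
The optimized families obey the same bound. A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $z\Lambda$ with probability at most $2e^{-z^2/2}$. The Proposition and a union bound now give
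$$\max_u|\hat\psi_u-u^\top\beta^{(0)}_{\mathcal J_k}|=o_p(n_0^{-1/2}).$$
By the net property and the definition of $\tilde\beta_k$, the error $\|\tilde\beta_k-\beta^{(0)}_{\mathcal J_k}\|$ is at most four times this maximum. It is independent of the target design, so
$$\|\mathbf X^{(0)}_{\mathcal J_k}(\tilde\beta_k-\beta^{(0)}_{\mathcal J_k})\|=o_p(1).\tag{16}$$

Suppose first that the large blocks were subtracted exactly. Bounds (14) and (15) apply to the remaining model, because their derivation does not require the blocks to cover all confounders. For each remaining block, (2) gives $L_k^2=o(n_k)$. Using the version of (15) without *(C4)*, we obtain
$$\Lambda(\hat w)^2+W(\hat w)^2\le(1+o_p(1))\nu_0.$$

Let $\bar w=(w^\circ,0,\dots,0)$. Balance on the target treatment coordinates implies that $\hat w_S-\bar w$ is orthogonal to $\bar w$. Since $\|\bar w\|^2=(1+o_p(1))\nu_0$,
$$\|\hat w_S-\bar w\|^2+W(\hat w)^2=o_p(\nu_0).$$
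Now (5) gives $\hat\psi-\psi=w^{\circ\top}V^{(0)}+o_p(n_0^{-1/2})$.

The estimator has Lipschitz constant $O_p(n_0^{-1/2})$. By (16), estimating the large blocks changes it by $o_p(n_0^{-1/2})$. Letting $a$ range over the coordinate vectors proves (8). The leading term in (8) is conditionally $N(0,(\mathbf D^{(0)\top}\mathbf D^{(0)})^{-1})$, which gives (9). □

## C Limits on the Efficiency of PTL

### C.1. Hidden Confounders

**Lemma 4 (Sparse mixtures)**

Take a standard Gaussian matrix with $m$ columns, and fix $s$ disjoint groups of $m'=\lfloor m/s\rfloor$ columns. Independently choose one column uniformly from each group, and add a vector $h$ to the chosen columns. The total variation distance between the original and resulting laws tends to zero in either of these cases:

(i) $s^2e^{\|h\|^2}/m\to0$;

(ii) $m\to\infty$, $\log s=o(\log m)$, and $\|h\|^2\le2(1-\eta)\log m$ for a fixed $\eta\in(0,1)$.

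*Proof.* The likelihood ratio is a product of $s$ independent copies of
$$\Pi=\frac1{m'}\sum_{j=1}^{m'}\exp(\|h\|z_j-\|h\|^2/2),\qquad z_j\overset{i.i.d.}{\sim}N(0,1).$$
The second moment of the product is at most $(1+e^{\|h\|^2}/m')^s$, which proves (i).

For independent centred variables and $1\le r\le2$, von Bahr and Esseen (1965) give $\mathbb E|\sum_j x_j|^r\le2\sum_j\mathbb E|x_j|^r$. With $r=1+\eta$, this yields
$$\mathbb E|\Pi-1|^r\le8\big(e^{r\|h\|^2/2}/m'\big)^\eta\le m^{-\eta^3+o(1)}.$$
The total variation distance is at most $s\,\mathbb E|\Pi-1|$, which tends to zero. □

We use the following construction. Divide the regressors into a *core*, which contains the treatments, and a *pool*. In a given sample, start from a pool vector $X^*\sim N(0,\omega I)$ that is independent of the core. Let $\phi$ be a linear function of the core. Let $\alpha$ and $f$ be vectors indexed by the pool, with $\omega\|\alpha\|^2\le1/2$.

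Draw an independent $V^*\sim N(0,\tau^2)$, where $\tau^2=(1-\omega\|\alpha\|^2)^{-1}$. The response is a linear function of the core plus $V^*$. *Planting* replaces $X^*$ by
$$X_{\rm pool}=X^*+\omega\alpha V^*+f\phi.$$
The variable $V=(1-\omega\|\alpha\|^2)V^*-\alpha^\top X^*$ has variance one. It is uncorrelated with the core and with $X_{\rm pool}$, so it is independent of them. Moreover,
$$V^*=\alpha^\top X_{\rm pool}-(\alpha^\top f)\phi+V.\tag{17}$$
Thus the planted sample follows a Gaussian regression with noise variance exactly one. Its design covariance changes in operator norm by $O(\|\alpha\|+\|f\|\operatorname{sd}(\phi))$, provided that this quantity is bounded.

Below, $\alpha$ and $f$ are constant on a random set of pool coordinates chosen as in Lemma 4, and zero elsewhere. The value of $\tau$ does not depend on which set is chosen. Condition on the cores, the noises $V^*$ and the remaining prior variables. The standardized pool columns, stacked over the samples, then have the form in Lemma 4. The entries of $h$ are $\sqrt\omega\,\alpha_jV^*+f_j\phi/\sqrt\omega$, where $j$ is any chosen coordinate.

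Suppose that, with probability tending to one, $\|h\|$ obeys a deterministic bound satisfying Lemma 4. Then the joint law of the data and the remaining prior variables is within $o(1)$, in total variation, of its *unplanted* version. That version has the same responses and retains $X^*$. For finitely many disjoint pools with independently chosen sets, the distances add.

Throughout, the prior variables are $\vartheta\sim N(0,n_0)$ and an independent uniform sign $\varsigma$.

### C.2. Lower Bounds in Theorems 1 and 2

*Proof.* Under *(C4)*, fix a small $\eta>0$ and put $\mu^2=(1-2\eta)\log q$. Under *(C5)*, put $\mu^2=(c_0/5)\log q$. In either case, Lemma 4 applies to the pools below whenever $\|h\|^2=(2+o_p(1))\mu^2$.

Population quantities are evaluated at the reference design. On $\mathcal N$, each $\Gamma_k$ lies between $(1-M\delta)\Gamma_k^*$ and $(1+M\delta)\Gamma_k^*$. Hence $R_{\rm hom}$ and $R_{\rm het}$ vary there by a factor $1+o(1)$.

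**Homogeneous sources.** The core consists of the treatments and the $o(s)$ confounders that appear in some $\gamma^{(k)}$. Let $s'=s-o(s)$ be the remaining sparsity budget. Put
$$b=(\mathbb E\,\mathbf Z^\top\mathbf Z)^{-1}\ell/\sqrt\nu,\qquad \phi=\mathbf Zb,\qquad Y=\vartheta\phi+V^*.$$
The information matrix is block diagonal between core and pool, so $b$ vanishes on the pool. Also $\ell^\top b=\sqrt\nu$ and $\mathbb E\|\phi\|^2=1$. Therefore $\|\phi\|^2=1+o_p(1)$, and each entry of $\phi$ has variance at most $1/n_{\min}$.

In every sample, plant on the same set $S$ of size $s'$, with
$$\alpha=\mu\mathbf 1_S/\sqrt N,\qquad f=\varsigma\mu\mathbf 1_S.$$
By (17), the coefficient vector is $(\vartheta-\alpha^\top f)b+\alpha$. Its nuisance part is common to all samples and is $s$-sparse. The covariances change by $O(\sqrt{L/n_{\min}})=o(\delta)$, so the planted laws belong to $\mathcal N$.

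Here $h=\mu(V^*/\sqrt N+\varsigma\phi)$, so $\|h\|^2=(2+o_p(1))\mu^2$. Finally,
$$\psi=\sqrt\nu\,(\vartheta-\varsigma\Delta),\qquad \Delta=s'\mu^2/\sqrt N.$$

**Heterogeneous sources.** Pool $k$ consists of the coordinates of $\mathcal J_k$ whose rows in $\gamma^{(0)}$ vanish. Let $\phi=\mathbf D^{(0)}Q^{-1}a/(n_0\sqrt{\nu_0})$ in the target and $\phi=0$ in the sources. Again take $Y=\vartheta\phi+V^*$, and note that $\|\phi\|^2=1+o_p(1)$.

Choose a set $S_k$ of size $s_k$ in pool $k$, and put $\alpha^{(k)}=\mu\sqrt{\kappa_k/n_k}\,\mathbf 1_{S_k}$. Plant in source $k$ with $\alpha=\alpha^{(k)}$, $f=0$ and $\omega=1/\kappa_k$. Plant in the target with
$$\alpha=\sum_k\alpha^{(k)},\qquad f=\varsigma\mu\sum_k\mathbf 1_{S_k},\qquad \omega=1.$$
By (17), the sharing constraints hold exactly and the unshared confounder coefficients are zero. The covariances change by $O(\max_k\sqrt{L_k/n_0})=o(\delta)$.

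For pool $k$, the vector $h$ has target part $\mu(\sqrt{\kappa_k/n_k}\,V^*+\varsigma\phi)$, has part $\mu V^*/\sqrt{n_k}$ in source $k$, and is zero elsewhere. As $n_0=o(n_k)$, we get $\|h\|^2=(2+o_p(1))\mu^2$. Now
$$\psi=\sqrt{\nu_0}\,(\vartheta-\varsigma\Delta),\qquad \Delta=\mu^2\sum_ks_k\sqrt{\kappa_k/n_k}.$$

**Bayes risk.** In either unplanted experiment, $\varsigma$ is independent of $\vartheta$ and the data. The posterior of $\vartheta$ is normal with variance $(1/n_0+\|\phi\|^2/\tau^2)^{-1}=1+o_p(1)$, where $\tau$ is the target's value.

Let $z$ have the centred posterior law of $(\vartheta-\varsigma\Delta)/\sqrt{1+\Delta^2}$. This law is symmetric, with variance $1+o_p(1)$ and fourth moment at most $3+o_p(1)$. For a fixed $C\ge4$,
$$\inf_x\mathbb E\min\{(z-x)^2,C\}\ge1-O(1/C)-o_p(1).$$
For $|x|\le2$, this follows from $\min(y,C)\ge y-y^2/C$. For $|x|>2$, symmetry gives $|z-x|\ge2$ with probability at least $1/2$.

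The truncated loss is bounded, so this Bayes bound transfers to the planted experiment with error $o(1)$. Letting $C\to\infty$ after $n_0\to\infty$ shows that the minimax risk on $\mathcal N$ is at least $(1-o(1))\nu(1+\Delta^2)$. In the heterogeneous case, $\nu_0$ replaces $\nu$.

Under *(C4)*, let $\eta\downarrow0$ to obtain the constant 1. Under *(C5)*, the choice of $\mu$ gives a positive constant. □

*Proof of the Corollary.* Apply Theorem 1 with the given $K$ and with $K=0$. For $K=0$, we have $\nu=a^\top\widetilde Q^{-1}a/n_0$. In general, $1/\nu=\min_{\ell^\top x=1}\mathbb E\|\mathbf Zx\|^2$, and adding sources cannot decrease this minimum. Also $N\ge n_0$. □

### C.3. Necessity in Theorem 3

*Proof.* Suppose that (2) fails for source $k$. Along a subsequence, there is a constant $C_0\ge1$ for which one of the following holds:

(a) $n_k\le C_0n_0$;

(b) $n_0\le n_k\le C_0L_k\min(L_k,n_0)$;

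(c) $n_0\le n_k\le C_0\sqrt{n_0}L_k'$.

Take $\psi=\rho^{(0)}_1$. All the laws below have $Q=I$. If (9) held along every sequence, then, uniformly over these laws,
$$\mathbb P\{\sqrt{n_0}|\hat\psi-\psi|\le1\}\to p_0:=\mathbb P\{|N(0,1)|\le1\}.\tag{18}$$
Sources other than $k$ have identity design covariance and zero coefficients. Fix $\eta>0$ sufficiently small in terms of $C_0$, $c_0$ and $M$.

**Case (b).** Start from identity covariances and use the pool $\mathcal J_k$. Put $\phi=\mathbf D^{(0)}_1/\sqrt{n_0}$ in the target, $\phi=0$ in source $k$, and $Y=\vartheta\phi+V^*$. Plant in these two samples on a common set of size $s_k$. Let $\alpha$ be positive and $f$ have sign $\varsigma$ on that set, with
$$\|\alpha\|^2=\eta\min(L_k/n_k,1),\qquad \|f\|^2=\eta\min(L_k,n_0).$$
The covariances change by $O(\sqrt\eta)$, so the laws belong to $\mathcal P_{\rm het}$. With probability tending to one, $\|h\|^2\le9\eta\log q$, and Lemma 4(i) applies.

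We have $\sqrt{n_0}\psi=\vartheta-\varsigma\Delta$, where $\Delta=\|\alpha\|\|f\|\ge\eta/\sqrt{C_0}$. Its unplanted posterior is an equal mixture of two normal laws whose means are $2\Delta$ apart. Their common variance is $\tau^2+o_p(1)$, with $1\le\tau^2\le2$.

**Cases (a) and (c).** Choose $j\in\mathcal J_k$. Use identity covariances, except that $D^{(0)}_1$ and $X^{(0)}_j$ have correlation $r=(1-1/M)/2$. Let
$$Y^{(0)}=\big(\vartheta\mathbf D^{(0)}_1+\varsigma\eta\mathbf X^{(0)}_j\big)/\sqrt{n_0}+V^{(0)}.$$
In case (a), take $Y^{(k)}=\varsigma\eta\mathbf X^{(k)}_j/\sqrt{n_0}+V^{(k)}$, with no planting.

In case (c), take $Y^{(k)}=V^*$. Plant only in source $k$, on a set $S$ of size $t_k$ in the complement of $\mathcal J_k$, with
$$\phi=\frac{\mathbf X^{(k)}_j}{\sqrt{n_k}},\qquad \alpha=\frac{\mu\mathbf 1_S}{\sqrt{n_k}},\qquad f=-\varsigma\mu\mathbf 1_S,\qquad \mu^2=\frac{\eta n_k}{t_k\sqrt{n_0}}\le\eta C_0\log q.$$
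By (17), the source coefficient of $X_j$ is $\varsigma\eta/\sqrt{n_0}$, as sharing requires. The covariance changes by $o(1)$. Also $\|h\|^2=(2+o_p(1))\mu^2$, so Lemma 4(i) applies.

In both unplanted experiments, the posterior of $\sqrt{n_0}\psi=\vartheta$ given $\varsigma$ is normal with variance $1+o_p(1)$. The two means differ by $2\eta r+o_p(1)$. By convexity, the Kullback–Leibler divergence between the data laws for the two signs is at most $2\eta^2(1+C_0)$. For small $\eta$, Pinsker's inequality bounds their total variation distance by $1/2$. The smaller posterior sign probability therefore has expectation at least $1/4$.

**Conclusion.** In every case, the unplanted posterior of $\sqrt{n_0}\psi$ is a mixture of two normal laws. With probability tending to one, their common variance lies in $[1-o(1),3]$ and their means differ by at least a fixed $2c>0$. The smaller mixture weight has expectation at least $1/4$.

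Each component gives mass at most $p_0+o(1)$ to any interval of length two. The centre of such an interval is at distance at least $c$ from one of the means. That component gives it mass at most $p_0-c'+o(1)$, where $c'>0$ depends only on $c$.

The prior average of the probability in (18) is thus at most $p_0-c'/4+o(1)$. The same bound holds after planting, since the total variation distance is $o(1)$. This contradicts (18). □
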